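# A Sharp Curvature Threshold for Compressed Sensing with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic guarantees for compressed sensing with a generative prior often assume that the generator is a near-isometry with a Lipschitz Jacobian. Nguyen, Jagatap and Hegde analyzed Langevin dynamics in this setting and gave an inequality between the constants that makes the loss well behaved. We determine how far that inequality can be relaxed. For every distortion $K>1$ there is a critical curvature $\tau_*(K)$, given by a variational problem over curves. Below it, Langevin dynamics on a slowly expanding ball recovers every signal from $O(d)$ measurements in $O(\log(1/\epsilon))$ steps, where $d$ is the latent dimension. Above it, every algorithm needs $e^{\Omega(d)}$ queries to improve on the trivial estimate, and finding a better latent vector is NP-hard for explicit smooth networks. When near-isometry is imposed on the Jacobian and $K\ge2$, the threshold equals $\pi/2+\sqrt2$, and polynomial query complexity ends $\Theta(\log d/d)$ above it.

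## 1 Introduction

In compressed sensing with a generative prior, one observes $y=Ax^*$ for a signal $x^*=G(z^*)$. The generator $G$ is known, and $z^*$ lies in a $d$-dimensional ball of radius $R$. Roughly $d$ Gaussian measurements determine the signal [2], but finding it requires minimizing a non-convex loss.

Nguyen, Jagatap and Hegde [21] study Langevin dynamics for this loss. They assume that $G$ stretches distances by factors between $\iota_G$ and $\kappa_G$ and has an $M$-Lipschitz Jacobian. Their argument shows that if $\kappa_GMR<\iota_G^2$, then $G$ has a property they call *strong smoothness*, which makes the loss dissipative. Their iteration bound is polynomial in the inverse Cheeger constant of a Gibbs measure, for which they have no polynomial estimate.

This leaves a concrete question: for which values of $\iota_G,\kappa_G,M,R$ is efficient recovery possible? Only two combinations are invariant under scaling, the *distortion* and the *curvature*:
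$$K=\kappa_G/\iota_G,\qquad \tau=MR/\iota_G .$$
The condition of [21] reads $\tau<1/K$. We identify the true boundary $\tau_*(K)$. Our contributions are the following.

1. For $\tau<\tau_*(K)$, a variant of Langevin dynamics converges linearly at a dimension-free rate (Theorem 1). The threshold is at least $\pi$ for every $K$.
2. For $\tau>\tau_*(K)$, recovery needs exponentially many queries (Theorem 2). Recovering a latent vector is NP-hard for the type of network considered in [21] (Theorem 3).
3. Strong smoothness without slack and polynomial Cheeger bounds both fail once $\tau>\tau_*(K)/2$. The method of [21] can therefore reach at most half of the tractable range (Proposition 3.2).
4. For the pointwise form of near-isometry, we compute the threshold in closed form. At relative distance $\delta$ above it, the query complexity is $e^{\Theta(\delta d)}$ up to polynomial factors (Theorem 4).

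## 2 Prior work

Bora et al. [2] proved measurement bounds for Lipschitz generators, with nearly matching lower bounds in [12, 19]. These results do not concern computation. Efficient algorithms are known for random weights [5, 6, 9] and with a projection oracle [22]. Latorre et al. [15] used near-isometry and smoothness to prove that ADMM converges to a neighborhood of a solution. Their work and [21] are the closest to ours.

Inverting ReLU networks is NP-hard [16] and hard in a fine-grained sense [13]. Those results do not impose smoothness or near-isometry. Chavent's size-times-curvature conditions [4] exclude spurious minima in nonlinear least squares, and are precursors of our angle estimates. They are sufficient conditions on the landscape, without computational converses. Recent oracle lower bounds treat Gauss–Newton methods [26] and optimization with nondegenerate Hessians [23]. We know of no earlier matching algorithm and lower bound for the curvature of a generator.

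Several of our tools are classical. Hiding a direction from an oracle goes back to [20], and a hidden ridge function also appears in [23]. Slowly turning spirals come from John's work on rotation and strain [11]. Encoding an NP witness by a list-decodable code is due to Kumar and Sivakumar [14]. Our algorithm keeps its early iterates in the ball with diameter $[0,z^*]$, an invariant that Haugazeau's projection method [10] maintains by other means.

## 3 The limits of recovery via Langevin dynamics

Norms are Euclidean or operator norms, $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant.

### 3.1 Preliminaries

Replacing $G$ by $z\mapsto G(Rz)/(\iota_GR)$, we may take the latent domain to be the unit ball $\mathcal D\subset\mathbb R^d$. The boundedness assumption (A.1) of [21] holds by compactness. The other two assumptions become, for all $z,z'\in\mathcal D$:

* **(A.2) Near-isometry.** $\|z-z'\|\le\|G(z)-G(z')\|\le K\|z-z'\|$.
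* **(A.3) Lipschitz gradients.** $\|\nabla G(z)-\nabla G(z')\|\le\tau\|z-z'\|$.

Let $\mathcal G_d(K,\tau)$ be the class of such maps $G:\mathcal D\to\mathbb R^n$, with $n$ arbitrary. We observe $y=AG(z^*)+\varepsilon\in\mathbb R^m$ and use the loss $F(z)=\|y-AG(z)\|^2$. We call $A$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$.

Put
$$S(z,z')=\langle G(z)-G(z'),\nabla G(z)(z-z')\rangle .$$
In [21], $G$ is called *$(\alpha,\gamma)$-strongly smooth* if $S(z,z')\ge\alpha\|z-z'\|^2-\gamma$ for all pairs, where $\alpha>0$. On a bounded domain this always holds for large $\gamma$. Proposition 3.1 of [21] obtains $\gamma=0$ under a condition printed as $2\iota_G^2>M\kappa_G$. The remainder in that proof is cubic in $\|z-z'\|$, so the printed condition applies to domains of diameter at most one. For radius $R$ the argument gives $\kappa_GMR<\iota_G^2$, as quoted above.

Our algorithm adds a projection $\Pi_r$ onto a ball $\mathcal B(0,r)$ whose radius grows with time.

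> **Algorithm 1 (Langevin dynamics on an expanding ball).**
> Input: step size $\eta$, inverse temperature $\beta\in(0,\infty]$, radii $r_k\le1$.
> Set $z_0=0$. For $k=0,\dots,N-1$, draw $\xi_k\sim\mathcal N(0,I_d)$ and set
> $$z_{k+1}=\Pi_{r_{k+1}}\big(z_k-\eta\nabla F(z_k)+\sqrt{2\eta/\beta}\,\xi_k\big).$$
> Output $z_N$.

The threshold is determined by generators with one latent dimension, that is, by curves on $[-1,1]$.

**Definition 3.1 (Midpoint margin).**
$$V(K,\tau)=\inf\big\{\langle\phi'(0),\phi(1)-\phi(0)\rangle:\ \phi\in\mathcal G_1(K,\tau)\big\}.$$

The objective involves only $[0,1]$, but the constraints apply on all of $[-1,1]$.

### 3.2 Main results

**Proposition 3.1 (The threshold).** *For every $K>1$ there is a finite number $\tau_*(K)$ such that $V(K,\tau)>0$ for $\tau<\tau_*(K)$ and $V(K,\tau)<0$ for $\tau>\tau_*(K)$. It satisfies*
$$\tau_*(K)\ge\max\Big\{\pi,\frac{0.9}{K^2-1}\Big\},\qquad\text{and}\qquad \tau_*(K)\le4\ \text{ if }K\ge\sqrt{10}.$$

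Thus the condition $\tau<1/K$ loses an unbounded factor both as $K\to1$ and as $K\to\infty$.

For a margin $\alpha\in(0,1/2]$ we use the parameters
$$\eta=\frac{\alpha}{9K^4},\qquad c=\frac{\alpha\eta}2,\qquad m\ge \frac{CK^4}{\alpha^2}\,d\log(2+\tau). \tag{3.1}$$
We measure the noise in a run by
$$\nu=3K\eta\|\varepsilon\|+\sqrt{2\eta/\beta}\,\max_{k<N}\|\xi_k\| .$$

**Theorem 1 (Recovery below the threshold).** *Let $K>1$, $0<\tau<\tau_*(K)$ and $G\in\mathcal G_d(K,\tau)$. Use (3.1) with $\alpha=\min\{V(K,\tau),1/2\}$, and set*
$$s=\min\{1,2/\tau\},\qquad r_k^2=\min\{1,kcs^2/2\},\qquad k_0=\lceil2/(cs^2)\rceil .$$
*With probability at least $1-2e^{-d}$ over a Gaussian $A$, the following holds for all $z^*\in\mathcal D$ and all $\varepsilon$. If $N\ge k_0$ and $\nu\le cs/2$, then Algorithm 1 satisfies*
$$K^{-1}\|G(z_N)-x^*\|\le\|z_N-z^*\|\le(1-c)^{N-k_0}+\nu/c .$$

With probability at least $1-p$, we have $\max_{k<N}\|\xi_k\|\le\sqrt d+\sqrt{2\log(N/p)}$. For fixed $K,\tau$ and noiseless data, error $\epsilon$ is therefore reached with $m=O(d)$, $N=O(\log(1/\epsilon))$ and any $\beta\gtrsim(d+\log(N/p))/\epsilon^2$.

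For the converse, a *local query* at $z$ returns the germ of $G$ at $z$. This includes the value and all derivatives that exist. Computation between queries is unrestricted.

**Theorem 2 (Query lower bound above the threshold).** *Let $K>1$ and $\tau>\tau_*(K)$. There are constants $h>0$, $H\ge1$ and $n_0$ with the following property. For all $d\ge2$ and $n\ge d+n_0$ there is a distribution on $G\in\mathcal G_d(K,\tau)$ and $x^*\in G(\mathcal D)\subset\mathbb R^n$ with $\|G(0)-x^*\|=H$.*

*Let $A$ be any $m\times n$ matrix independent of this instance. Consider a randomized algorithm that receives $A$ and $y=Ax^*$ and makes at most $Q$ local queries. Suppose $p:=2(Q+1)e^{-h^2d/2}\le1$.*

1. *If the algorithm outputs $\hat z\in\mathcal D$, then $\|G(\hat z)-x^*\|\ge H$ with probability at least $1-p$.*
2. *If it outputs an arbitrary $\hat x\in\mathbb R^n$, then $\mathbb E\|\hat x-x^*\|^2\ge(1-p)\big(1-\frac m{n-d}\big)H^2$.*

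Access to the weights does not remove the obstruction to finding a latent vector. By a *smooth network* we mean a feed-forward network with rational weights, non-decreasing layer sizes, an affine output layer, and activation $\sigma(t)=t+t_+^2$. This activation is continuously differentiable and strictly increasing, as in [15, 21].

**Theorem 3 (NP-hardness above the threshold).** *Fix $K>1$ and $\tau>\tau_*(K)$. The input is a smooth network promised to lie in $\mathcal G_d(K,\tau)$, together with a point $x^*\ne G(0)$ promised to lie in $G(\mathcal D)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a point $z\in\mathcal D$ with*
$$\|G(z)-x^*\|<\|G(0)-x^*\|.$$

Measurements can be computed from $x^*$, so the compressed problem is hard as well. The next result concerns the method of [21].

**Proposition 3.2 (Mixing fails at half the threshold).** *Let $K>1$ and $\tau>\tau_*(K)/2$. There are $c_1,C_1>0$ such that for every $d$ some $G\in\mathcal G_d(K,\tau)$ and $z^*\in\mathcal D$ have the following properties. The generator is not $(\alpha,0)$-strongly smooth for any $\alpha>0$. For noiseless Gaussian measurements with $m\ge C_1d$, with probability at least $1-2e^{-d}$, the Gibbs measure proportional to $e^{-\beta F}$ on $\mathcal D$ has Cheeger constant*
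$$\rho\le C_d\,e^{-c_1\beta}\qquad\text{for all }\beta>0,$$
*where $C_d$ does not depend on $\beta$.*

Three comments are in order. First, the transition is all or nothing. Below $\tau_*$ the error decays geometrically, and above it no efficient method finds a latent vector better than the origin. The obstruction is computational, since $O(d)$ Gaussian measurements determine $x^*$ on both sides by (B.1).

Second, there is no conflict with Theorem 1 of [21], whose iteration bound is proportional to $\rho^{-4}$. That theorem needs $\beta\gtrsim d/\epsilon$ to reach loss $\epsilon$. On the examples of Proposition 3.2 its bound is therefore exponential in $1/\epsilon$. For $\tau_*/2<\tau<\tau_*$, Algorithm 1 solves the same examples in $O(\log(1/\epsilon))$ steps.

Third, these are worst-case statements, and the hard networks have specially chosen weights. Under (A.2) we have no closed form for $\tau_*(K)$, and we do not treat $\tau=\tau_*(K)$ itself. Section 5 resolves both points for pointwise near-isometry with $K\ge2$.

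## 4 Proof of the threshold

The proof of Theorems 1 and 2 has three steps.

1. Below the threshold, $S(z,z^*)$ is positive whenever the reflection of $z^*$ through $z$ lies in $\mathcal D$.
2. The expanding ball keeps the iterates in this region until they are close to $z^*$.
3. Above the threshold, a curve of zero margin can be planted along a hidden diameter of $\mathcal D$ without changing $K$ or $\tau$.

Supporting lemmas, Propositions 3.1 and 3.2, and Theorem 3 are proved in the appendices.

### 4.1 Strong smoothness at midpoints

**Lemma 4.1.** *Let $G\in\mathcal G_d(K,\tau)$, $z,z'\in\mathcal D$ and $t=\|z-z'\|$.*

*(a) If $\tau t\le\pi$, then $S(z,z')\ge\cos(\tau t/2)\,t^2$.*

*(b) If $2z-z'\in\mathcal D$, then $S(z,z')\ge V(K,\tau)\,t^2$.*

*Proof.* Assume $t>0$ and let $e=(z'-z)/t$.

(a) For $0\le a\le t$ put $\psi(a)=\int_0^1\nabla G(z+\lambda ae)e\,d\lambda$. This path is $(\tau/2)$-Lipschitz by (A.3). For $a>0$ it equals $(G(z+ae)-G(z))/a$, so $\|\psi\|\ge1$ by (A.2). Radial projection onto the unit sphere does not increase its length. Hence the angle between $\psi(0)$ and $\psi(t)$ is at most $\tau t/2\le\pi/2$. Now use $S(z,z')=t^2\langle\psi(0),\psi(t)\rangle$.

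(b) The segment from $2z-z'$ to $z'$ lies in $\mathcal D$ and has length $2t$, so $t\le1$. The curve $\phi(a)=G(z+ate)/t$ therefore belongs to $\mathcal G_1(K,\tau)$. Finally, $S(z,z')=t^2\langle\phi'(0),\phi(1)-\phi(0)\rangle$. ∎

The next lemma, proved in Appendix B, transfers such bounds to the compressed loss.

**Lemma 4.2.** *Suppose $\|\nabla G\|\le K$ with $K\ge1$, and suppose (A.3) and (3.1) hold. With probability at least $1-2e^{-d}$ over a Gaussian $A$, for all $\varepsilon$ and all $z,z^*\in\mathcal D$ with $S(z,z^*)\ge\alpha\|z-z^*\|^2$,*
$$\|z-\eta\nabla F(z)-z^*\|\le(1-c)\|z-z^*\|+3K\eta\|\varepsilon\| .$$

### 4.2 Convergence on an expanding ball

The small balls in Algorithm 1 need not contain $z^*$, so projection can move a point away from $z^*$. The following lemma limits this effect.

**Lemma 4.3.** *If $r>0$, $\|w-z^*\|\le b$ and $b^2+r^2\ge\|z^*\|^2$, then $\|\Pi_rw-z^*\|\le b$.*

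*Proof.* We may assume $\|w\|>r$. Then $\Pi_rw=\lambda w$ with $\lambda=r/\|w\|\in(0,1)$, and $\lambda\|w\|^2\ge r^2$. Hence
$$\|\lambda w-z^*\|^2=\lambda\|w-z^*\|^2+(1-\lambda)\big(\|z^*\|^2-\lambda\|w\|^2\big)\le b^2 .\qquad∎$$

*Proof of Theorem 1.* Work on the event of Lemma 4.2. Put
$$t_k=\|z_k-z^*\|,\qquad b_k^2=\max\{s^2,\|z^*\|^2-r_k^2\}.$$
We prove by induction that $t_k\le b_k$ for $k\le N$. This holds for $k=0$.

Suppose $t_k\le b_k$. We first show that $S(z_k,z^*)\ge\alpha t_k^2$. If $t_k\le s$, this follows from Lemma 4.1(a), since $\cos1>1/2$. Otherwise $b_k>s$, and $\|z_k\|\le r_k$ gives $t_k^2+\|z_k\|^2\le\|z^*\|^2$. By the parallelogram law,
$$\|2z_k-z^*\|^2=2\|z_k\|^2+2t_k^2-\|z^*\|^2\le\|z^*\|^2\le1,$$
so Lemma 4.1(b) applies.

Let $w$ be the next point before projection. Lemma 4.2 and $\nu\le cs/2$ give
$$\|w-z^*\|\le(1-c)t_k+\nu\le(1-c/2)b_k. \tag{4.1}$$
Since $r_{k+1}^2-r_k^2\le cs^2/2$, we obtain $\|w-z^*\|^2\le b_k^2-cs^2/2\le b_{k+1}^2$. Lemma 4.3 yields $t_{k+1}\le b_{k+1}$, completing the induction.

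For $k\ge k_0$ the projection is onto $\mathcal D$, which contains $z^*$. Thus (4.1) gives $t_{k+1}\le(1-c)t_k+\nu$. Iterating from $t_{k_0}\le1$ proves the theorem. ∎

### 4.3 Construction of hard generators

Above the threshold there is room to straighten a curve of zero margin near its midpoint. The proof is in Appendix A.

**Lemma 4.4.** *If $\tau>\tau_*(K)$, there are rational numbers $h\in(0,1)$ and $\ell\in[1,K]$ and a curve $\phi=(\phi_1,\phi_\perp):[-1,1]\to\mathbb R\times\mathbb R^{n_0}$ in $\mathcal G_1(K,\tau)$ such that*
$$\phi(t)=(\ell t,0)\ \text{ for }|t|\le h,\qquad \phi_1(1)=0 .$$
*The curve is piecewise quadratic, with rational coefficients and breakpoints.*

For a unit vector $u\in\mathbb R^d$ and a linear isometry $U:\mathbb R^{n_0}\to\mathbb R^{n-d}$, define
$$G_{u,U}(z)=\Big(\ell z+\big(\phi_1(t)-\ell t\big)u,\ \ U\phi_\perp(t)\Big),\qquad t=\langle u,z\rangle. \tag{4.2}$$
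Writing $z=tu+z_\perp$ and $z'=t'u+z'_\perp$, we have
$$\|G_{u,U}(z)-G_{u,U}(z')\|^2=\ell^2\|z_\perp-z'_\perp\|^2+\|\phi(t)-\phi(t')\|^2,$$
$$\|\nabla G_{u,U}(z)-\nabla G_{u,U}(z')\|=\|\phi'(t)-\phi'(t')\| .$$
Hence $G_{u,U}\in\mathcal G_d(K,\tau)$, and $G_{u,U}(0)=0$.

Choose $u$ and $U$ independently and uniformly, and let $z^*=u$. Put $H=\|\phi_\perp(1)\|$, which is at least $1$ by (A.2). The instance has two properties.

* **(P1)** The signal is $x^*=(0,Hv)$, where $v$ is a uniform unit vector in $\mathbb R^{n-d}$ determined by $U$. It does not depend on $u$.
* **(P2)** For each fixed $z$ and $U$, the generator agrees near $z$ with $G_0(z)=(\ell z,0)$, except with probability at most $p_0=2e^{-h^2d/2}$ over $u$.

Property (P2) follows from the spherical cap bound $\mathbb P(\langle u,e\rangle\ge h)\le e^{-h^2d/2}$ for a unit vector $e$ [1].

### 4.4 Completing the proof

*Proof of Theorem 2.* Condition on $A$, $U$ and the algorithm's coins. By (P1), this fixes $y$ and leaves $u$ uniform. Simulate the algorithm, stopping it after at most $Q$ queries and answering each with $G_0$. Its queries and its output do not depend on $u$.

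By (P2), with probability at least $1-(Q+1)p_0=1-p$, the true generator agrees with $G_0$ near every simulated query and near the simulated latent output. On that event the real and simulated runs coincide, by induction on the queries. Then
$$\|G(\hat z)-x^*\|^2=\ell^2\|\hat z\|^2+H^2\ge H^2,$$
which proves part 1.

For part 2, let $\hat x_0$ be the simulated estimate. The conditional bound just proved gives
$$\mathbb E\|\hat x-x^*\|^2\ge(1-p)\,\mathbb E\|\hat x_0-x^*\|^2 .$$
Let $P$ project onto the kernel of the matrix formed by the last $n-d$ columns of $A$. Its rank is at least $n-d-m$. The reflection $v\mapsto v-2Pv$ preserves both $y$ and the law of $v$. Averaging the squared error over this reflection gives
$$\mathbb E\|\hat x_0-x^*\|^2\ge H^2\,\mathbb E\|Pv\|^2\ge H^2\Big(1-\frac m{n-d}\Big).\qquad∎$$

## 5 An exactly solvable case

Consider the pointwise form of near-isometry:

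* **(A.2′)** For every $z\in\mathcal D$, all $d$ singular values of $\nabla G(z)$ lie in $[1,K]$.

This is weaker than (A.2). Let $\mathcal G'_d(K,\tau)$ be the class defined by (A.2′) and (A.3), and put
$$\tau_0=\frac\pi2+\sqrt2=2.985\ldots$$

**Theorem 4 (Explicit threshold and critical window).** *Let $K\ge2$ and $d\ge2$. The following hold for the class $\mathcal G'_d(K,\tau)$.*

*(a) If $\tau<\tau_0$, the conclusion of Theorem 1 holds with $\alpha=\min\{1-\tau/\tau_0,1/2\}$, $s=1$, $r_k\equiv1$ and $k_0=0$.*

*For (b) and (c), let $\tau=\tau_0/(1-\delta)$ with $0<\delta\le1/10$.*

*(b) Let $0<\epsilon<1/2$, and take $m\ge Cd\,(K^4\delta^{-2}+\log(1/\epsilon))$ noiseless Gaussian measurements. With probability at least $2/3$, projected gradient descent with random restarts finds $z$ with $\|G(z)-x^*\|\le4\epsilon$, using*
$$O\big(e^{3\delta d}\,dK^4\delta^{-2}\log(K/\epsilon)\big)$$
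*queries.*

*(c) The conclusions of Theorem 2 hold with $n_0=1$, $H\ge2/3$ and $p=(Q+1)e^{-\delta d/12}$.*

The classes increase with $\tau$. So for fixed $K$ and small fixed error, polynomially many measurements and queries suffice exactly when $\tau\le\tau_0+O(\log d/d)$. In the range of (b) and (c), the random restarts used in [2] are optimal up to polynomial factors and the constant in the exponent.

The extremal curve $\Gamma=(\Gamma_1,\Gamma_2)$ consists of a line, a quarter circle and a parabola:
$$\Gamma(a)=\begin{cases}(a,0),&a\le0,\\ (\sin a,\ 1-\cos a),&0\le a\le\pi/2,\\ \big(1-\tfrac12(a-\tfrac\pi2)^2,\ 1+a-\tfrac\pi2\big),&a\ge\pi/2.\end{cases}$$
Its derivative is $1$-Lipschitz and has norm at least $1$. Also $\Gamma_1(\tau_0)=0$.

### 5.1 Upper bounds

We claim that for $t=\|z-z'\|\le\tau_0/\tau$,
$$S(z,z')\ge\frac t\tau\,\Gamma_1(\tau t)\ge\Big(1-\frac{\tau t}{\tau_0}\Big)t^2. \tag{5.1}$$
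Let $e=(z'-z)/t$, $v(a)=\nabla G(z+ae)e$ and $e_0=v(0)/\|v(0)\|$. The path $v$ is $\tau$-Lipschitz and has norm at least $1$. As in Lemma 4.1(a), $\langle e_0,v(a)\rangle\ge\cos\tau a$ while $\tau a\le\pi/2$. Afterwards this inner product decreases at rate at most $\tau$. Thus $\langle e_0,v(a)\rangle\ge\Gamma_1'(\tau a)$ throughout. The first inequality follows from
$$S(z,z')=t\|v(0)\|\int_0^t\langle e_0,v(a)\rangle\,da .$$
For the second, consider $\Gamma_1(a)-a(1-a/\tau_0)$. It is nonnegative on $[0,\pi/2]$ because $\sin a\ge a-a^3/6$. On $[\pi/2,\tau_0]$ it is concave and nonnegative at both endpoints. This proves (5.1).

*Proof of (a).* By (5.1) and Lemma 4.2, $t_k\le1$ implies $t_{k+1}\le(1-c)t_k+\nu\le1$. Start from $t_0\le1$ and iterate. ∎

*Proof of (b).* Put $b=(1-\delta)^2$, so that $b^2>1/2$. By (5.1), Lemma 4.2 applies with $\alpha=\delta$ within distance $b$ of $z^*$. Projected gradient descent started there reaches $F\le\epsilon^2$ in $O(K^4\delta^{-2}\log(K/\epsilon))$ steps. Here we use $F(z)\le2K^2\|z-z^*\|^2$, which follows from (B.1).

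Start each run at $r\omega$, where $r=\sqrt{1-b^2}$ and $\omega$ is a uniform unit vector. Write $z^*=ae$ with $\|e\|=1$ and $a\in[0,1]$. If $\langle\omega,e\rangle\ge r$, convexity in $a$ gives
$$\|r\omega-z^*\|^2\le r^2+a^2-2r^2a\le\max\{r^2,1-r^2\}=b^2 .$$
This cap projects onto a $(d-1)$-dimensional ball of radius $b$. The area of the sphere is at most $2d$ times the volume of the unit $(d-1)$-ball. So the cap has probability at least $b^{d-1}/(2d)\ge e^{-3\delta d}/(2d)$.

Hence $O(de^{3\delta d})$ runs include a successful one with probability $0.99$. Return the point of smallest loss. By [2, Lemma 4.1], if $m\ge Cd\log(K/\epsilon)$, then with probability $1-e^{-\Omega(m)}$,
$$\|A(x-x')\|\ge\tfrac12\|x-x'\|-\epsilon\qquad\text{for all }x,x'\in G(\mathcal D).$$
The error is therefore at most $4\epsilon$. ∎

### 5.2 Lower bound by a surface of revolution

A flat slab of width $\delta$, as in (4.2), would give only $e^{\Omega(\delta^2d)}$. Bending its boundary into a sphere gives the correct order without increasing $\tau$.

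*Proof of (c).* Let $h=\delta/2$, $\phi(t)=\Gamma(\tau t)/\tau$ and $w(t)=t-\phi_1(t)$. Choose independent uniform unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^{n-d}$. For $z\in\mathcal D$ put
$$r=\|z-5u\|,\qquad\theta=\frac{z-5u}r,\qquad t=5-h-r,\qquad G(z)=\big(z+w(t)\theta,\ \phi_2(t)v\big).$$
Here $r\ge4$ and $t\le1-h$. Since $\tau(1-h)=\tau_0+\tau h$ and $\tau h<0.17$, on this range
$$1\le\|\phi'\|\le2,\qquad0\le\phi_2'\le1,\qquad0\le w'\le3,\qquad0\le w\le3 .$$

*Singular values.* The Jacobian sends $\theta$ to $(\phi_1'\theta,-\phi_2'v)$. It sends each $\omega\perp\theta$ to $((1+w/r)\omega,0)$. These images are orthogonal, so (A.2′) holds with $K=2$.

*Curvature.* Put $f(r)=w(5-h-r)$ and $g(r)=\phi_2(5-h-r)$, and set
$$p_1=f'/r-f/r^2,\qquad p_2=g'/r .$$
Then $|p_1|\le15/16$ and $|p_2|\le1/4$, so $p_1^2+p_2^2\le1$. Take a direction $a\theta+b\omega$, with $\omega\perp\theta$ a unit vector and $a^2+b^2=1$. The second derivative of $G$ in this direction is
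$$a^2(f''\theta,g''v)+b^2(p_1\theta,p_2v)+2ab\,(p_1\omega,0).$$
The last term is orthogonal to the first two, and $\|(f'',g'')\|\le\tau$. Since $\tau\ge2$, the squared norm is at most
$$(\tau a^2+b^2)^2+4a^2b^2\le\tau^2(a^2+b^2)^2=\tau^2 .$$
A symmetric bilinear map between Euclidean spaces attains its norm on the diagonal. Moreover, $G$ is $C^1$, and it is $C^2$ away from two spheres. Hence (A.3) holds.

*The signal.* We have $\phi_1(\tau_0/\tau)=0$ and $\phi_1(1-h)=\Gamma_1(\tau_0+\tau h)/\tau\le-\sqrt2h$. So $\phi_1(t_*)=-h$ for some $t_*\in(\tau_0/\tau,1-h)$. The point $z^*=(t_*+h)u$ has image $(0,Hv)$, where
$$H=\phi_2(t_*)\ge(1+\sqrt2)/\tau>2/3 .$$
This is (P1), with $v$ in the role of $U$.

*Hiding.* The generator agrees with $z\mapsto(z,0)$ near every point with $r>5-h$, including the origin. If instead $r\le5-h$, then
$$10\langle z,u\rangle\ge\|z\|^2+10h-h^2\ge\|z\|^2+9h\ge6\sqrt h\,\|z\| .$$
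By the cap bound, this has probability at most $e^{-0.18hd}\le e^{-\delta d/12}$. Thus (P2) holds with $\ell=1$ and $p_0=e^{-\delta d/12}$. The argument of Section 4.4 uses only (P1) and (P2), so it applies unchanged. ∎

## A Conditions on the generator

*Proof of Proposition 3.1.* Clearly $|V|\le K^2$, and $V$ is nonincreasing in each argument. If $\phi\in\mathcal G_1(K_0,\tau')$ and $\chi\in\mathcal G_1(K_1,\tau'')$, consider the curve $(\sqrt{1-\lambda}\,\phi,\sqrt\lambda\,\chi)$. Its squared distances, squared derivative differences and objective value are the corresponding convex combinations. Hence $V$ is convex as a function of $(K^2,\tau^2)$. In particular, it is continuous for $K>1$ and $\tau>0$.

Lemma 4.1(a) gives $V(K,\tau)\ge\cos(\tau/2)>0$ for $\tau<\pi$. To obtain a negative value, take $0<\omega<1$ and the plane curve
$$\phi(t)=\frac{t\,e^{i\vartheta(t)}}{\sqrt{1-\omega^2}},\qquad\vartheta(t)=\frac\omega2\log\Big(1+\frac{t^2}{a^2}\Big),$$
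with $a$ chosen so that $\vartheta(1)=\pi$. Since $|t\vartheta'(t)|\le\omega$, its speed is at most $\sqrt{(1+\omega^2)/(1-\omega^2)}$. This is at most $K$ for small $\omega$.

For parameters of the same sign, the lower bound in (A.2) follows by comparing moduli. For $t,t'>0$,
$$(1-\omega^2)|\phi(t)-\phi(-t')|^2\ge(t+t')^2-\omega^2tt'\log^2(t/t')\ge(1-\omega^2)(t+t')^2 .$$
Here we used $2(1-\cos x)\le x^2$ and $\sqrt{tt'}\,|\log(t/t')|\le|t-t'|$. The curve is smooth and has negative objective value, so $V(K,\tau)<0$ for large $\tau$.

A convex nonincreasing function that takes both signs has exactly one zero. This proves the existence of $\tau_*(K)$ and the bound $\tau_*(K)\ge\pi$.

Next, let $\tau>\tau_*(K)$. Take a curve with negative objective value and put $\bar v=\phi(1)-\phi(0)$. Then $\|\phi'(0)-\bar v\|\ge\sqrt2$, and so
$$K^2-1\ge\int_0^1\|\phi'(t)-\bar v\|^2dt\ge\int_0^{\sqrt2/\tau}(\sqrt2-\tau t)^2dt=\frac{2\sqrt2}{3\tau}.$$
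This gives $\tau_*(K)\ge0.9/(K^2-1)$.

Finally, the curve with $\phi'(t)=(1,4t_+-1)$ lies in $\mathcal G_1(\sqrt{10},4)$. Its objective value is $\langle(1,-1),(1,1)\rangle=0$. Thus $\tau_*(K)\le4$ for $K\ge\sqrt{10}$. ∎

*Proof of Lemma 4.4.* By continuity there is $\lambda>1$ with $K/\lambda^2>1$ and $V(K/\lambda^2,\tau/\lambda^2)<0$. Choose a curve $\chi$ in that class with $\chi(0)=0$ and $\langle\chi'(0),\chi(1)\rangle<0$. The function $\langle\chi'(0),\chi(t)\rangle$ is positive for small $t>0$, so it vanishes at some $t_0\in(0,1)$.

Put $v(t)=\lambda\chi'(t_0t)$, and rotate so that $v(0)$ is a positive multiple of $e_1$. Then:

* every average of $v$ over a subinterval of $[-1,1]$ has norm in $[\lambda,K/\lambda]$;
* $v$ is $(\tau/\lambda)$-Lipschitz;
* $\int_0^1v_1=0$.

For a large integer $L$, define a piecewise linear function $\tilde v$ with nodes $j/L$, $|j|\le L$. Its value at $j/L$ is a rational vector within $L^{-2}$ of $v((j-\operatorname{sgn}j)/L)$. For $j=0,\pm1$ use a common value $\ell e_1$. Then $\|\tilde v-v\|_\infty=O(1/L)$, and $\tilde v$ is $(\tau/\lambda+2/L)$-Lipschitz.

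The number $I=\int_0^1\tilde v_1$ is rational and $O(1/L)$. Define
$$\phi(t)=\int_0^t\big(\tilde v(a)-8I\,(a-\tfrac12)_+\,e_1\big)\,da .$$
Then $\phi_1(1)=0$, and $\phi(t)=(\ell t,0)$ for $|t|\le h:=1/L$. The bounds on the averages and on the Lipschitz constant have changed by $O(1/L)$. Since $\lambda>1$, the curve lies in $\mathcal G_1(K,\tau)$ for large $L$. ∎

*Proof of Proposition 3.2.* Choose $\chi\in\mathcal G_1(K,2\tau)$ with negative objective value, and put $\phi(t)=2\chi((t+1)/2)$. Let
$$G(z)=(\phi(z_1),z_2,\dots,z_d),\qquad z^*=e_1 .$$
Then $G\in\mathcal G_d(K,\tau)$ and
$$S(-e_1,e_1)=4\langle\chi'(0),\chi(1)-\chi(0)\rangle<0 .$$
This rules out strong smoothness without slack.

It also shows that $f(t)=\|\phi(t)-\phi(1)\|^2$ has $f'(-1)>0$. Choose $t_1\in(-1,1)$ and positive numbers $\delta,a,b$, all independent of $d$, with
$$(1+\delta)f(-1)<a<b<(1-\delta)f(t_1).$$
The range of $G$ spans a space of dimension $d+O(1)$. By the standard Gaussian singular value bounds [7], for $m\ge C_1d$ the matrix $A$ preserves squared norms on this space within $1\pm\delta$, with the stated probability.

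Then $F>b$ near the slice $\{z_1=t_1\}$, and $F<a$ on fixed neighborhoods of $\pm e_1$ in $\mathcal D$. Let $Z$ be the partition function. The slice has Gibbs boundary measure $O_d(e^{-\beta b}/Z)$, while each side has mass $\Omega_d(e^{-\beta a}/Z)$. The Cheeger constant is at most the ratio of these quantities, so we may take $c_1=b-a$. ∎

## B Properties of $F(z)$

*Proof of Lemma 4.2.* Consider the symmetric set
$$\mathcal S=\Big\{\int_0^1\nabla G\big(z+\lambda(z'-z)\big)e\,d\lambda:\ z,z',e\in\mathcal D\Big\}.$$
It contains $0$, all vectors $\nabla G(z)e$ with $\|e\|\le1$, and all secants $(G(z)-G(z'))/\|z-z'\|$. Its radius is at most $K$.

The defining expression is $(\tau/2)$-Lipschitz in each of $z,z'$ and $K$-Lipschitz in $e$. So for $0<a\le1$, the set has a $Ka$-net of size at most $(C(2+\tau)/a)^{3d}$. Dudley's entropy bound [3] shows that its Gaussian width satisfies $w(\mathcal S)\le CK\sqrt{d\log(2+\tau)}$.

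The matrix deviation inequality [17, 25] states that for a bounded symmetric set $T$, with probability at least $1-2e^{-d}$,
$$\sup_{x\in T}\big|\|Ax\|-\|x\|\big|\le\frac{C}{\sqrt m}\Big(w(T)+\sqrt d\,\sup_{x\in T}\|x\|\Big).$$
With $T=\mathcal S+\mathcal S$ and $m$ as in (3.1), this gives
$$\big|\|Ax\|-\|x\|\big|\le\frac\alpha{8K}\qquad\text{for all }x\in\mathcal S+\mathcal S. \tag{B.1}$$
Hence $\big|\|Ax\|^2-\|x\|^2\big|\le5\alpha/8$ on this set. For $a,b\in\mathcal S$, polarization and (B.1) give
$$|\langle Aa,Ab\rangle-\langle a,b\rangle|\le\alpha/2,\qquad\|Aa\|\le17K/16 .$$

Let $t=\|z-z^*\|$ and $g=2\nabla G(z)^\top A^\top A(G(z)-G(z^*))$. The preceding bounds imply
$$\langle g,z-z^*\rangle\ge2S(z,z^*)-\alpha t^2\ge\alpha t^2,\qquad\|g\|\le3K^2t,\qquad\|\nabla F(z)-g\|\le3K\|\varepsilon\| .$$
Therefore
$$\|z-\eta g-z^*\|^2\le(1-2\alpha\eta+9K^4\eta^2)t^2=(1-2c)t^2\le(1-c)^2t^2 .$$
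The triangle inequality completes the proof. ∎

## C Hardness for explicit networks

We prove Theorem 3 by computing the generator (4.2) with a network, where $u$ encodes an unknown satisfying assignment. We use two published results.

* **Valiant–Vazirani [24].** If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathsf{NP}=\mathsf{RP}$.
* **Guruswami–Sudan [8].** Given $L$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $b$ whose graphs contain more than $\sqrt{bL}$ of them, in deterministic time polynomial in $L,b,q$.

Fix $\phi,h,\ell$ from Lemma 4.4. Let $\Phi$ be a formula on $b$ variables with a unique satisfying assignment $w^*$.

**Encoding.** Let $q$ be the least power of $4$ exceeding $256b/h^6$, and let $d=q^2$. The field $\mathbb F_q$ can be constructed in time polynomial in $q$ [18]. Index the coordinates of $\mathbb R^d$ by $\mathbb F_q^2$. For $w\in\{0,1\}^b$, let $\operatorname{Enc}(w)$ be $q^{-1/2}$ times the indicator of the graph of $\sum_iw_iX^{i-1}$. This is a rational unit vector. Put $u=\operatorname{Enc}(w^*)$.

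**Decoding.** For $z\in\mathcal D$ and $\theta\in[h/4,h/2]$, let $E_\theta(z)=\{j:qz_j^2\ge\theta^2\}$. This set has at most $16q/h^2$ elements. Suppose $|\langle z,u\rangle|\ge h$, and let $a$ be the number of points of the graph of $w^*$ in $E_\theta(z)$. Cauchy–Schwarz gives $h\le\theta+\sqrt{a/q}$. Hence
$$a\ge h^2q/4>\sqrt{b\,|E_\theta(z)|}.$$
List decoding, followed by testing each candidate in $\Phi$, therefore finds $w^*$. From $\Phi$ we can thus construct in polynomial time a Boolean circuit $\operatorname{Dec}$ that maps the indicator of $E_\theta(z)$ to $w^*$ whenever $|\langle z,u\rangle|\ge h$.

**Available gates.** We have
$$t^2=\sigma(t)+\sigma(-t),\qquad4xy=(x+y)^2-(x-y)^2,\qquad t_+^2=\sigma(t)-t .$$
So smooth networks compute products, the identity, and rational $C^1$ piecewise quadratic functions exactly. In particular, for a rational interval $I$ they compute a monotone step $s_I$ that equals $0$ up to the left endpoint and $1$ from the right endpoint on.

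We extend Boolean circuits to $[0,1]$-valued inputs by using $1-x$ for negation and $xy$ for conjunction. Apply this to $\operatorname{Dec}$, to $\Phi$, and to the circuit computing $\sqrt q\operatorname{Enc}$.

**Extracting bits.** Split $[h^2/16,h^2/4]$ into $d+1$ equal intervals $I_0,\dots,I_d$. For each $i$, the network computes
$$\tilde w^i=\operatorname{Dec}\big((s_{I_i}(qz_j^2))_j\big)\in[0,1]^b .$$
For every $z$, some $I_i$ has none of the $d$ numbers $qz_j^2$ in its interior. For that $i$, the input to $\operatorname{Dec}$ is exactly the indicator of a set $E_\theta(z)$. Thus $|\langle z,u\rangle|\ge h$ implies $\tilde w^i=w^*$ for at least one $i$.

**Removing wrong outputs.** Let $\kappa=1-s_{[0,1/3]}+s_{[2/3,1]}$. This function takes values in $[0,1]$, equals $1$ at $0$ and $1$, and vanishes on $[1/3,2/3]$. The network computes
$$\bar w^i=s_{[1/3,2/3]}(\tilde w^i)\ \text{ coordinatewise},\qquad g_i=\Phi(\bar w^i)\prod_{l=1}^b\kappa(\tilde w^i_l)\in[0,1].$$
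If $g_i>0$, then $\bar w^i$ is Boolean and satisfies $\Phi$, so it equals $w^*$. If $\tilde w^i=w^*$, then $g_i=1$. Consequently
$$\hat u(z):=\sum_ig_i\prod_{i'<i}(1-g_{i'})\operatorname{Enc}(\bar w^i)=\mu(z)\,u,\qquad\mu(z)=1-\prod_i(1-g_i)\in[0,1],$$
and $\mu(z)=1$ whenever $|\langle z,u\rangle|\ge h$.

**The generator.** The network evaluates (4.2) with $\hat u(z)$ in place of $u$ and with $U=I$. If $|\langle z,u\rangle|\ge h$, then $\hat u(z)=u$. Otherwise $|\langle z,\hat u(z)\rangle|<h$ too, and both formulas give $(\ell z,0)$. So the network equals $G_{u,I}$ on all of $\mathcal D$ and belongs to $\mathcal G_d(K,\tau)$.

The network is built from $\Phi$ in polynomial time, without knowledge of $w^*$. Padding with units and output coordinates that are identically zero makes the layer sizes non-decreasing.

**The reduction.** The target $x^*=(0,\phi_\perp(1))$, padded with zeros, is a known rational vector. Any $z\in\mathcal D$ with $\|G(z)-x^*\|<\|G(0)-x^*\|$ must satisfy $|\langle z,u\rangle|>h$. Applying $\operatorname{Dec}$ to $E_{h/2}(z)$ then returns $w^*$. An algorithm as in Theorem 3 would therefore give $\mathsf{NP}=\mathsf{RP}$. ∎
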